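\documentclass[a4paper,12pt]{article}
\usepackage[margin=3.2cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathscr{F}}
\newcommand{\R}{\mathbb{R}}

\title{\textbf{\Large On closed attractors and cofibrations,\\ without Lyapunov functions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jongeneel showed that a closed, uniformly asymptotically stable set of a semiflow on a separable, locally compact metric space is a strong deformation retract of its basin exactly when its inclusion is a cofibration adapted to the metric neighbourhood filter. The original proof rests on a converse Lyapunov theorem. We give a self-contained proof that consists of three explicit formulas. It applies to closed, uniformly stable sets in arbitrary metric spaces, so that separability, local compactness and uniformity of the attraction can be dropped. It also works for any neighbourhood filter with a base of open sets, provided that stability and the basin are defined through that filter.
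\end{abstract}

{\footnotesize
\noindent\textbf{\textit{Keywords}}---attractors, cofibrations, semiflows, stability\\
\textbf{\textit{AMS Subject Classification (2020)}}---37B25, 55P05, 55P10, 93D20\par}

\section{Introduction}
Every orbit in the basin $B(A)$ of an attractor $A$ approaches $A$, so one might hope that the dynamics deform the basin onto the attractor. When such a deformation exists, the two sets have the same homotopy type, and this limits what continuous feedback can stabilize globally. As orbits need not arrive in finite time, however, the deformation is not automatic.

For compact attractors on locally compact metric spaces, Moulay and Bhat \cite{MB10} gave sufficient conditions, and Jongeneel \cite{Jon24} identified the decisive property: the inclusion $A\hookrightarrow B(A)$ should be a cofibration. An example by Lin, Yao and Cao \cite[Ex.~22]{LYC22} shows that this property is too weak when $A$ is only closed. Drawing on Auslander's filter stability \cite{Aus77}, Jongeneel then introduced $\F_d$-cofibrations, where $\F_d$ is the filter of metric neighbourhoods of $A$. The main theorem of \cite{Jon25} states that a closed, uniformly asymptotically stable subset of a separable, locally compact metric space is a strong deformation retract of its basin if and only if the inclusion is an $\F_d$-cofibration. Both implications are proved there by means of a converse Lyapunov theorem, which prompts the following.

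\medskip
\noindent\textbf{Question:} ``\textit{Does this characterization follow directly from the definitions?}''
\medskip

We show that it does. The Lyapunov function serves mainly to produce a neighbourhood of $A$ whose first entrance time is continuous. Yet the \textit{first} entrance time is not needed. By stability, any later time serves equally well, and a continuous later time can be written down in one line, see \eqref{eq:T}. One more formula, \eqref{eq:H}, gives the deformation. The converse implication is formula \eqref{eq:r} and involves no dynamics.

Several ideas are borrowed. The plan of flowing into a neighbourhood of $A$ and finishing with a local deformation is that of \cite{KR00,MB10,Jon24,Jon25}. Passing from a semicontinuous function to a continuous bound is a classical device in general topology \cite{Dow51}; see \cite{Web14} for semicontinuity of entrance times under semiflows. Weighted suprema along orbits, as in \eqref{eq:T}, are familiar from the construction of Lyapunov functions \cite{Yos66,Con78}. Formula \eqref{eq:r} is the standard rescaling from the theory of cofibrations \cite{Str66}, \cite[Ch.~6]{May99}. Our contribution is the short proof that results from \eqref{eq:T}, together with its weaker hypotheses.

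Section~\ref{sec:prelim} fixes the definitions and Section~\ref{sec:earlier} recalls the theorem and its original proof. Section~\ref{sec:main} contains our proof (Theorem~\ref{thm:main}) and the extension to filters with an open base (Theorem~\ref{thm:filter}). Section~\ref{sec:conclusion} concludes.

\section{Preliminaries and notation}
\label{sec:prelim}
This section contains only definitions and their immediate consequences. The terminology is that of \cite{Jon25}.

\subsection{Retractions and neighbourhood filters}
Unless stated otherwise, $(X,d)$ is a metric space. Throughout, $A\subseteq X$ is non-empty and closed. We write $N_\varepsilon(A):=\{x\in X \mid d(x,A)<\varepsilon\}$.

Let $A\subseteq B\subseteq X$. We call $A$ a \textbf{\textit{strong deformation retract}} of $B$ if some continuous $H:B\times[0,1]\to B$ satisfies
\begin{equation}
\label{eq:sdr}
H(x,0)=x,\qquad H(a,s)=a,\qquad H(x,1)\in A
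\end{equation}
for all $x\in B$, $a\in A$ and $s\in[0,1]$.

A \textbf{\textit{neighbourhood filter}} of $A$ is a filter $\F$ on $X$ whose members are neighbourhoods of $A$. The \textit{metric} filter $\F_d$ consists of the sets that contain $N_\varepsilon(A)$ for some $\varepsilon>0$. The \textit{topological} filter $\F_\tau$ consists of all neighbourhoods of $A$.

\subsection{Cofibrations}
\begin{definition}[$\F$-cofibration {\cite[Def.~2.7]{Jon25}}]
\label{def:cofib}
Let $A\subseteq B\subseteq X$ and let $\F$ be a neighbourhood filter of $A$. We call $A\hookrightarrow B$ an $\F$-cofibration if some $U\in\F$ has the following property. For every space $Y$ and all continuous $f:B\to Y$ and $F:A\times[0,1]\to Y$ with $F(\cdot,0)=f|_A$, there is a continuous extension $\widetilde F:B\times[0,1]\to Y$ of $F$ such that $\widetilde F(\cdot,0)=f$ and
\begin{equation}
\label{eq:cofib}
\widetilde F\big((U\cap B)\times\{1\}\big)\subseteq F\big(A\times(0,1]\big).
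\end{equation}
\end{definition}

Without \eqref{eq:cofib}, this is the definition of an ordinary cofibration. The sets $U\cap B$ with $U\in\F_d$ form the metric filter of $A$ in $B$, so it makes no difference whether $\F_d$ is taken in $X$ or in $B$.

\subsection{Dynamical systems and stability}
We fix a \textbf{\textit{semiflow}} on $X$: a continuous map $X\times\R_{\ge0}\ni(x,t)\mapsto\varphi^t(x)\in X$ with $\varphi^0=\mathrm{id}_X$ and $\varphi^{s+t}=\varphi^s\circ\varphi^t$. The \textbf{\textit{basin}} of $A$ is
\[
B(A):=\{x\in X\mid d(\varphi^t(x),A)\to0\text{ as }t\to+\infty\}.
\]
Each $\varphi^t$ maps $B(A)$ into itself.

The set $A$ is \textbf{\textit{uniformly stable}} if every $\varepsilon>0$ admits a $\delta>0$ with $\varphi^t(N_\delta(A))\subseteq N_\varepsilon(A)$ for all $t\ge0$. An orbit that starts in $A$ then remains in every $N_\varepsilon(A)$, so $A\subseteq B(A)$. The set $A$ is \textbf{\textit{uniformly asymptotically stable}} if, in addition, there is a $\rho>0$ such that $d(\varphi^t(x),A)\to0$ uniformly in $x\in N_\rho(A)$.

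In the latter case the basin is denoted by $B_u(A)$ in \cite{Jon25}. It is then the union of the open sets $(\varphi^t)^{-1}(N_\rho(A))$, $t\ge0$, each of which is attracted uniformly. Hence pointwise and locally uniform attraction define the same set $B_u(A)=B(A)$.

\section{A theorem by Jongeneel and its original proof}
\label{sec:earlier}
The statement that we set out to prove is the following.

\begin{theorem}[{\cite[Thm.~4.4]{Jon25}}]
\label{thm:J}
Let $X$ be a separable, locally compact metric space and let $A\subseteq X$ be closed and uniformly asymptotically stable. Then $B_u(A)$ strongly deformation retracts onto $A$ exactly when $A\hookrightarrow B_u(A)$ is an $\F_d$-cofibration.
\end{theorem}

The only earlier proof that we know is the one in \cite{Jon25}. It has three ingredients:
\begin{enumerate}[(i)]
\item the converse Lyapunov theorem \cite[Thm.~V.4.25]{BS70}, transferred from flows to semiflows, which is where separability and local compactness enter;
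\item continuity of the first entrance time into a sublevel set of the Lyapunov function, by the argument of \cite[Thm.~3.6]{KR00}; and
\item a characterization of $\F_d$-cofibrations by a filtered version of neighbourhood deformation retract pairs \cite[Thm.~2.12]{Jon25}.
\end{enumerate}
One cannot bypass (i) and (ii) by simply using the entrance time into $N_\varepsilon(A)$.

\begin{example}[A discontinuous entrance time]
Let $X\subseteq\R^2$ be the polygonal arc with consecutive vertices $(0,1)$, $(2,1)$, $(2,0)$, $(0,0)$, with the Euclidean metric. Let points travel along it at unit speed until they stop in $A:=\{(0,0)\}$. Then $A$ is uniformly asymptotically stable, but $\inf\{t\ge0\mid\varphi^t(x)\in N_{\sqrt2}(A)\}$ equals $0$ at $x=(p,1)$ for $0\le p<1$, and $4-\sqrt2$ at $x=(1,1)$.
\end{example}

The proof below uses none of (i)--(iii), nor any other result from the literature on attractors or cofibrations.

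\section{Closed attractors}
\label{sec:main}

\subsection{Main results}
The first lemma contains all of the dynamics.

\begin{lemma}[A continuous arrival time]
\label{lem:time}
Let $A$ be a closed, uniformly stable subset of a metric space $X$ and let $U\in\F_d$. There is a continuous $T:B(A)\to\R_{\ge0}$ such that $T|_A=0$ and $\varphi^{T(x)}(x)\in U$ for all $x\in B(A)$.
\end{lemma}
\begin{proof}
Choose $\delta>0$ such that orbits starting in $V:=N_\delta(A)$ never leave $U$. The continuous function $b(x):=\max\{0,1-d(x,A)/\delta\}$ takes values in $[0,1]$, equals $1$ on $A$ and is positive exactly on $V$. For $x\in B(A)$, put
\begin{equation}
\label{eq:T}
\sigma(x):=\sup_{n=0,1,2,\dots}2^{-n}\,b(\varphi^n(x)),\qquad T(x):=-\log_2\sigma(x).
\end{equation}
The $n$th term lies in $[0,2^{-n}]$. Thus $\sigma$ is a uniform limit of maxima of finitely many continuous functions, and so is continuous. We have $0<\sigma(x)\le1$, as $\varphi^n(x)\in V$ for large $n$, and the term $n=0$ gives $\sigma|_A=1$. Hence $T$ is finite, non-negative, continuous and zero on $A$.

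Since the terms tend to $0$, the positive supremum $\sigma(x)$ is attained at some $n$. For this $n$ we have $b(\varphi^n(x))>0$ and $\sigma(x)\le2^{-n}$, that is, $\varphi^n(x)\in V$ and $T(x)\ge n$. Therefore $\varphi^{T(x)}(x)\in U$.
\end{proof}

\begin{lemma}[From cofibration to deformation]
\label{lem:if}
Let $A$ be a closed, uniformly stable subset of a metric space $X$. If $A\hookrightarrow B(A)$ is an $\F_d$-cofibration, then $B(A)$ strongly deformation retracts onto $A$.
\end{lemma}
\begin{proof}
Apply Definition~\ref{def:cofib} to $Y=B(A)$, $f=\mathrm{id}$ and $F(a,s)=a$. This gives $U\in\F_d$ and a continuous $G:B(A)\times[0,1]\to B(A)$ with $G(\cdot,0)=\mathrm{id}$, $G(a,s)=a$ for $a\in A$, and $G(x,1)\in A$ for $x\in U\cap B(A)$. Take $T$ from Lemma~\ref{lem:time} for this $U$ and define the continuous map
\begin{equation}
\label{eq:H}
H(x,s):=G\big(\varphi^{sT(x)}(x),\,s\big),\qquad (x,s)\in B(A)\times[0,1].
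\end{equation}
Then $H(x,0)=x$. Moreover, $H(a,s)=a$ because $T(a)=0$, and $H(x,1)\in A$ because $\varphi^{T(x)}(x)\in U\cap B(A)$.
\end{proof}

The converse is the classical rescaling argument \cite{Str66}, which we give in full.

\begin{lemma}[From deformation to cofibration]
\label{lem:onlyif}
Let $A$ be a closed subset of a metric space $X$ and a strong deformation retract of $B\subseteq X$. Then $A\hookrightarrow B$ is an $\F$-cofibration for every neighbourhood filter $\F$ of $A$.
\end{lemma}
\begin{proof}
Take $H$ as in \eqref{eq:sdr} and let $u(x):=\min\{1/2,d(x,A)\}$, so that $u^{-1}(0)=A$. On $B\times[0,1]$, define $r(a,0):=(a,0)$ for $a\in A$, and elsewhere
\begin{equation}
\label{eq:r}
r(x,s):=\left(H\Big(x,\frac{s}{\max\{s,u(x)\}}\Big),\ \max\{0,s-u(x)\}\right).
\end{equation}
Continuity is in doubt only for the first component at the points $(a,0)$. If $W$ is an open neighbourhood of $a$ in $B$, then $H^{-1}(W)$ contains $\{a\}\times[0,1]$. As $[0,1]$ is compact, it contains $W'\times[0,1]$ for some neighbourhood $W'$ of $a$. So the first component maps $W'\times[0,1]$ into $W$, and $r$ is continuous.

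If $s\le u(x)$, the second component of $r(x,s)$ is $0$. If $s\ge u(x)$, the first is $H(x,1)\in A$. Thus $r$ takes values in $M:=(B\times\{0\})\cup(A\times[0,1])$. Also,
\[
r(x,0)=(x,0),\qquad r(a,s)=(a,s),\qquad r(x,1)\in A\times[1/2,1].
\]
Any $f$ and $F$ as in Definition~\ref{def:cofib} glue to a continuous map $f\cup F:M\to Y$, since both pieces of $M$ are closed. Then $\widetilde F:=(f\cup F)\circ r$ is the required extension, with $U:=X\in\F$.
\end{proof}

\begin{theorem}[$\F_d$-cofibrations on arbitrary metric spaces]
\label{thm:main}
Let $A$ be a closed subset of a metric space $X$, uniformly stable under a semiflow. Then $A$ is a strong deformation retract of $B(A)$ if and only if $A\hookrightarrow B(A)$ is an $\F_d$-cofibration. In particular, Theorem~\ref{thm:J} holds.
\end{theorem}
\begin{proof}
The two implications are Lemmas~\ref{lem:if} and~\ref{lem:onlyif}. Under the hypotheses of Theorem~\ref{thm:J}, $A$ is uniformly stable and $B_u(A)=B(A)$.
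\end{proof}

The next example is a variant of \cite[Ex.~4.5]{Jon25} that allows for infinite dimensions and non-uniform attraction.

\begin{example}[Convex attractors in Hilbert space]
Let $A$ be a closed, convex, uniformly stable subset of a Hilbert space, with $N_\rho(A)\subseteq B(A)$ for some $\rho>0$. Let $P$ be the nearest-point projection onto $A$. Choose a continuous $\lambda:X\to[0,1]$ that equals $1$ on $U:=N_{\rho/2}(A)$ and vanishes outside $N_\rho(A)$. The map $G(x,s):=x+s\lambda(x)(P(x)-x)$ moves points only within $N_\rho(A)$, and it has the properties used in the proof of Lemma~\ref{lem:if}. Hence \eqref{eq:H} is a strong deformation retraction of $B(A)$ onto $A$, and $B(A)$ is contractible.
\end{example}

\subsection{Other neighbourhood filters}
It is suggested in \cite[Sec.~5, item~(iv)]{Jon25} that Theorem~\ref{thm:J} should extend to other filters, given a suitable converse Lyapunov theory. For filters with an open base, no such theory is required.

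A neighbourhood filter $\F$ of $A$ has an \textit{open base} if each of its members contains an open member, as is the case for $\F_d$ and $\F_\tau$. In the spirit of \cite{Aus77}, call $A$ \textbf{\textit{$\F$-stable}} if every $U\in\F$ admits a $V\in\F$ with $\varphi^t(V)\subseteq U$ for all $t\ge0$. Let $B_\F(A)$ be the set of points $x$ such that, for every $U\in\F$, we have $\varphi^t(x)\in U$ for all large $t$. For $\F=\F_d$ these notions are uniform stability and $B(A)$. Like Definition~\ref{def:cofib}, they make sense in any topological space.

\begin{theorem}[$\F$-cofibrations]
\label{thm:filter}
Let $X$ be a topological space in which every closed set is the zero set of a continuous real function, for instance a metric space. Let $\F$ be a neighbourhood filter, with an open base, of a closed set $A\subseteq X$, and let $A$ be $\F$-stable under a semiflow. Then $A$ is a strong deformation retract of $B_\F(A)$ if and only if $A\hookrightarrow B_\F(A)$ is an $\F$-cofibration.
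\end{theorem}
\begin{proof}
The set $B_\F(A)$ is mapped into itself by each $\varphi^t$, and it contains $A$ by $\F$-stability. In the proofs above, the metric served only to provide $u$, $V$ and $b$, which we now choose as follows. Let $u:X\to[0,1/2]$ be continuous with zero set $A$. Given $U\in\F$, take an open $V\in\F$ with $\varphi^t(V)\subseteq U$ for all $t\ge0$, and a continuous $v:X\to\R_{\ge0}$ with zero set $X\setminus V$. As $A\subseteq V$, the function $b:=v/(u+v)$ is well defined and continuous. It takes values in $[0,1]$, equals $1$ on $A$ and is positive exactly on $V$. As $V\in\F$, every $x\in B_\F(A)$ satisfies $\varphi^n(x)\in V$ for large $n$. With these choices, the proofs of Lemmas~\ref{lem:time}--\ref{lem:onlyif} apply unchanged to $\F$ and $B_\F(A)$.
\end{proof}

\begin{remark}[Ordinary cofibrations]
As noted in \cite{Jon25}, a cofibration $A\hookrightarrow B$ with $A$ closed is an $\F_\tau$-cofibration. Indeed, it yields a retraction $r:B\times[0,1]\to M$, and $(f\cup F)\circ r$ satisfies \eqref{eq:cofib} on the set $\{x\in B\mid r(x,1)\in A\times(0,1]\}$, which is open in $B$ and contains $A$. By Theorem~\ref{thm:filter}, the criterion of \cite{Jon24} therefore remains valid for closed subsets of metric spaces, as long as both stability and the basin are defined through $\F_\tau$.
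\end{remark}

\section{Discussion, conclusion and future work}
\label{sec:conclusion}
Theorem~\ref{thm:J} follows from the formulas \eqref{eq:T}, \eqref{eq:H} and \eqref{eq:r}. Of the attractor, the proof asks only that it is stable and that each orbit in the basin approaches it. This is why separability, local compactness and a uniform rate of attraction play no role.

The Lyapunov approach does yield an intermediate result that ours does not. Under the hypotheses of Theorem~\ref{thm:J}, every $U\in\F_d$ contains a strong deformation retract of the basin that contains $A$ \cite[Lem.~4.1]{Jon25}. Lemma~\ref{lem:time} only moves the basin into $U$ while fixing $A$, which is all that the theorem needs. Likewise, we do not address the question in \cite[Sec.~5, item~(i)]{Jon25} of when continuous Lyapunov functions exist. It would be interesting to see which other topological obstructions to stabilization can be derived from a continuous arrival time alone.

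\end{document}
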